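# How Far Rényi Entropies Determine the Error Exponent of Joint Source-Channel Coding with Markovian Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relabeling the noise words of a Markovian conditional additive channel preserves all of its Rényi entropies. We ask how much it can change the optimal source-channel error exponent. For blockwise relabelings of a nondegenerate chain, we determine the infimum of the exponent at every rate except one boundary rate. For finite-order Markov noise whose rows are permutations of one positive distribution, we determine both the infimum and the supremum of the zero-rate exponent. In the binary case the supremum equals Berlekamp's exponent for the binary symmetric channel *with feedback*, although no feedback is used. If the crossover probability lies in $[0.0151,1/2)$, then for most such chains of large order the random coding exponent is nearly exact at all rates.

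**Index Terms:** Markov chain, joint source-channel coding, large deviation, reliability function, feedback.

## I. Introduction

The error exponent of a channel is well understood above the critical rate. Below that rate it is unknown in general, even for memoryless channels [8], [9]. It is therefore useful to know which features of a channel a better bound would have to use.

For memoryless source-channel systems, the basic exponents are due to Gallager [5] and Csiszár [6], [7]. The papers [3], [4] treated Markovian sources and Markovian additive noise. Building on [2], the paper [1] gave computable finite-length bounds for conditional additive channels, in which the receiver also observes a state. Under its Assumption 2, these bounds yield a random coding exponent $E_{\rm rc}$ and a sphere-packing exponent $\overline E$, which separate at low source rates.

Both exponents depend on the noise only through Rényi entropies. They register which probabilities occur, but not which noise words carry them. The strongly non-hidden condition in Assumption 2 makes this explicit. By [2, Remark 2], it says that the previous noise symbol merely permutes the distribution of the next one, and these permutations appear in neither exponent. We ask how much the *true* exponent depends on such labels. There are two groups of results.

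First, we relabel blocks of noise by arbitrary permutations. The worst possible exponent is an explicit quantity $\underline E\ge E_{\rm rc}$, and the inequality can be strict. It follows from a finite-length bound that needs neither assumption of [1]. In the other direction, a suitable relabeling approaches $\overline E$, even below the critical rate, once an index of vanishing rate is revealed to the receiver.

Second, we keep the alphabet fixed and consider time-homogeneous chains of finite order whose rows are permutations of a positive distribution $P$. We give single-letter formulas $\Delta_{\min}$ and $\Delta_{\max}$ for the extreme zero-rate exponents. Random permutations approach the lower extreme. The upper extreme is approached by a noise that itself runs a feedback strategy.

All extremes are limits in the block length or the order. Table I lists them. The distribution $P_{1/2}$ is proportional to $\sqrt P$.

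**Table I. Summary of results**

| Noise | Source rate | Infimum | Supremum |
|---|---|---|---|
| Block relabelings | ranges in Theorems 2, 3 | $\underline E$ (Theorem 2) | at most $\overline E$; approached with an index (Theorem 3) |
| Permuted rows | $r\to0$ | $\Delta_{\min}$ (Theorem 4) | $\Delta_{\max}$ (Theorem 5) |
| Permuted rows, $2H(P_{1/2})\ge\log\lvert\mathcal X\rvert$ | all $r>0$ | $E_{\rm rc}$ (Theorem 4) | not determined below the critical rate |

To our knowledge, these extremal problems have not been studied. The papers [12], [13] found extremes of Gallager's function over binary-input channels. Here that whole function is fixed, and the operational exponent varies. Our direct bound is a computable relaxation of the expurgation method [5], [7], [10], and the new point is its worst-case optimality. Its zero-error limit recovers the bound $\log|\mathcal X|-2h$ of [11], where $h$ is the topological entropy of the noise. Exponents with actual feedback go back to Berlekamp [14]; see [15] for recent work.

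Section II introduces the information measures, and Section III gives single-shot bounds. Sections IV and V treat the two classes of noise. Section VI evaluates the binary case.

## II. Information Measures

### A. Single-shot setting

All alphabets are finite, $\mathcal X$ is a module of order $q\ge2$, and $R:=\log q$. For a nonnegative function $P$ on $\mathcal X\times\mathcal Z$ and $s,t>0$, put
$$S_{s,t}(P):=\sum_z\Big(\sum_xP(x,z)^s\Big)^t .$$
For $\rho\ge0$, define
$$\psi(\rho|P):=\log S_{\frac1{1+\rho},1+\rho}(P),\qquad
\chi(\rho|P):=\begin{cases}\psi(\rho|P),&\rho\le1,\\ \rho\log S_{\frac1{2\rho},2}(P),&\rho\ge1.\end{cases}$$
In the notation of [1], $\psi(\rho|P_{XZ})=\rho H^\uparrow_{1/(1+\rho)}(X|Z)$. A distribution of one variable is treated as having a singleton $\mathcal Z$. In that case $\chi(\rho|P)=\psi(2\rho-1|P)$ for $\rho\ge1$.

### B. Transition matrices

Let $W_c$ be an irreducible transition matrix on $\mathcal X\times\mathcal Z$. The chain starts from a fixed state $\omega$ at time $0$, and $P_n$ is the law of the next $n$ states. Let $e^{-u_{\max}}$ be the least positive entry of $W_c$.

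A triple $(u,a,b)$ with $a,b\ge0$ and $u\le u_{\max}$ is *realized at length $L$* if the following holds. There are at least $e^{Lb}$ words $z\in\mathcal Z^L$, each having at least $e^{La}$ words $x\in\mathcal X^L$ such that $(x,z)$ ends in $\omega$ and $P_L(x,z)\ge e^{-Lu}$.

Concatenation realizes length-weighted averages of triples. Hence the closure $K_c$ of the realized triples is compact and convex.

**Lemma 1.** For $s,t>0$,
$$\lim_{n\to\infty}\frac1n\log S_{s,t}(P_n)=\max_{K_c}\,[\,b+t(a-su)\,].$$
The same limit holds from every other initial state.

*Proof.* For "$\ge$", move to $\omega$ along a fixed path, concatenate the words of a realized triple, and pad with a bounded number of symbols.

For "$\le$", classify the words $(x,z)$ of positive probability by their last state and by $\lceil-\log P_n(x,z)\rceil$. Within each class, classify $z$ by the integer part of the logarithm of the number of its words $x$. This gives $O(n^2)$ classes. Thus
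$$S_{s,t}(P_n)\le n^{O(1)}e^{n[b+t(a-su)]}$$
for some class having $e^{nb}$ words $z$, each with at least $e^{na}$ words $x$ of probability at least $e^{-nu}$. Attaching fixed paths from and to $\omega$ realizes a triple within $O(1/n)$ of $(u,a,b)$. ∎

An irreducible source matrix $W_s$ on $\mathcal M$ gives in the same way a set $K_s$ of pairs $(u_s,a_s)$. By Lemma 1, the per-symbol limits of $\psi$ and $\chi$ are
$$\begin{aligned}
\psi_s(\rho)&=\max_{K_s}[(1+\rho)a_s-u_s],\\
\psi_c(\rho)&=\max_{K_c}[(1+\rho)a+b-u],\\
\chi_c(\rho)&=\max_{K_c}[\rho(2a+b)-u]\quad(\rho\ge1),
\end{aligned}\tag{1}$$
and $\chi_c=\psi_c$ on $[0,1]$. Put
$$h_s:=\max_{K_s}a_s,\qquad h_c:=\max_{K_c}a,\qquad h_c^{(2)}:=\max_{K_c}(2a+b).$$
**We always assume the nondegeneracy conditions $h_s>0$ and $h_c>0$.** They exclude a deterministic source and a noise that is essentially determined by the state.

### C. Functions for two transition matrices

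For a source rate $r>0$, define
$$\overline E(r):=\sup_{\rho\ge0}[\rho R-r\psi_s(\rho)-\psi_c(\rho)],\qquad
\underline E(r):=\sup_{\rho\ge0}[\rho R-r\psi_s(\rho)-\chi_c(\rho)].$$
Let $E_{\rm rc}(r)$ be either supremum restricted to $\rho\le1$. Under Assumption 2 of [1], the substitution $\rho=\theta/(1-\theta)$ identifies $E_{\rm rc}$ and $\overline E$ with the exponents of [1, Theorems 7, 8]. For a singleton $\mathcal Z$, differentiation at $\rho=1$ shows that $\underline E(r)>E_{\rm rc}(r)$ whenever $r\psi_s'(1)+2\psi_c'(1)<R$.

Let $\Xi$ be the set of points $(u_s,a_s,u,a,b,v)$ with $(u_s,a_s)\in K_s$, $(u,a,b)\in K_c$ and $a\le v\le2a+b$. On $\Xi$ put
$$F:=r(u_s-a_s)+u+v-2a-b .$$
A point is *admissible* if its pair and triple are realized, $a_s>0$, $a>0$, and $v\le R<ra_s+v$.

**Lemma 2.** Let $\varepsilon>0$.

1. If $R<rh_s+h_c^{(2)}$, some admissible point has $F<\underline E(r)+\varepsilon$.
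2. If $R<rh_s+h_c$, some admissible point has $v=a$ and $F<\overline E(r)+\varepsilon$.

*Proof.* The set $\Xi$ is compact and convex. By the minimax theorem, the minimum of $F$ subject to $ra_s+v\ge R$ is
$$\sup_{\rho\ge0}\min_\Xi\,[F+\rho(R-ra_s-v)].$$
The coefficient of $v$ is $1-\rho$. So the inner minimum has $v=a$ for $\rho\le1$ and $v=2a+b$ for $\rho\ge1$. By (1), the value is $\underline E(r)$.

The hypothesis gives a point with $ra_s+v>R$. By convexity and nondegeneracy, we may take it with $a_s,a>0$. Move the minimizer slightly toward this point, and approximate its pair and triple by realized ones, adjusting $v$ slightly. Finally replace $v$ by $\min(v,R)$. This keeps $v\ge a$ and $ra_s+v>R$, and does not increase $F$.

Part 2 follows by the same argument on the subset $v=a$. ∎

## III. Single Shot Setting

### A. Problem formulation

A message with law $P_M$ is encoded as $\mathsf e(M)\in\mathcal X$. The receiver observes $Y=(\mathsf e(M)+X,Z)$, where $(X,Z)\sim P_{XZ}$ is independent of $M$. With $w_m(y):=\Pr\{M=m,Y=y\}$, the minimum error probability is
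$$\mathrm P_{\rm js}=\min_{\mathsf e}\sum_y\Big(\sum_mw_m(y)-\max_mw_m(y)\Big).\tag{2}$$
For $c\in\mathcal X$, put
$$B(c):=\sum_{x,z}\sqrt{P_{XZ}(x,z)P_{XZ}(x+c,z)},\qquad
\beta(c):=\sum_{x,z}\min\{P_{XZ}(x,z),P_{XZ}(x+c,z)\}.$$

### B. Direct part

**Lemma 3.** For every subgroup $V\subset\mathcal X$ and $\rho\ge1$,
$$\mathrm P_{\rm js}\le e^{\psi(\rho|P_M)}\Big(\frac1{|V|}\sum_{c\in V}B(c)^{1/\rho}\Big)^\rho.\tag{3}$$
Moreover, for every $\rho\ge0$,
$$\log\mathrm P_{\rm js}\le\psi(\rho|P_M)+\chi(\rho|P_{XZ})-\rho\log|\mathcal X|.\tag{4}$$

*Proof.* List the positive message probabilities as $p_1\ge p_2\ge\cdots$. Let $\gamma$ be the average in (3), and let $s=1/(1+\rho)\ge1/(2\rho)$. By averaging, we can choose $\mathsf e(1),\mathsf e(2),\dots\in V$ successively so that $B_{ij}:=B(\mathsf e(i)-\mathsf e(j))$ satisfies
$$\sum_{j<i}(\sqrt{p_j}B_{ij})^{1/\rho}\le\gamma\sum_{j<i}p_j^{1/(2\rho)}\le\gamma\,p_i^{1/(2\rho)-s}\sum_jp_j^s .$$
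The summand in (2) is at most $\sum_{j<i}\sqrt{w_i(y)w_j(y)}$. Using $\sum t_j\le(\sum t_j^{1/\rho})^\rho$, we obtain
$$\mathrm P_{\rm js}\le\sum_i\sqrt{p_i}\sum_{j<i}\sqrt{p_j}B_{ij}\le\gamma^\rho\Big(\sum_jp_j^s\Big)^{1+\rho},$$
which is (3).

For $\rho\le1$, (4) is Gallager's bound [5], in the form of [1, Lemma 5]. For $\rho\ge1$, take $V=\mathcal X$. Subadditivity of $t^{1/\rho}$ gives $\sum_cB(c)^{1/\rho}\le S_{1/(2\rho),2}(P_{XZ})$, and (4) follows. ∎

### C. Converse part

For any family of disjoint pairs of messages and any $y$,
$$\sum_mw_m(y)-\max_mw_m(y)\ge\sum_{\{m,m'\}}\min\{w_m(y),w_{m'}(y)\}.\tag{5}$$

**Lemma 4.** Suppose that $N_M$ messages have probability at least $p$.

1. If $\beta(c)\ge\beta_0$ on a subgroup $V$ and $N_M\ge2|\mathcal X|/|V|$, then $\mathrm P_{\rm js}\ge N_Mp\beta_0/4$.
2. Suppose that each of $N_Z$ states $z$ has $N_X$ values $x$ with $P_{XZ}(x,z)\ge p'$. If $N_MN_X\ge2I|\mathcal X|$, then $\mathrm P_{\rm js}\ge N_MN_XN_Zpp'/2$. This holds even if the receiver also learns a function of $(X,Z)$ with $I$ values.

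*Proof.* For part 1, pair those of the $N_M$ messages whose codewords lie in the same coset of $V$. At most one message per coset is left over, so there are at least $N_M/4$ pairs. Apply (5).

For part 2, fix $z$. Each observation corresponds to at most one correctly decoded pair $(m,x)$. Hence at least $N_MN_X-I|\mathcal X|$ of the given pairs cause an error. ∎

## IV. $n$-fold Markovian Conditional Additive Channel

### A. Formulation

The message consists of $k$ steps of $W_s$, and the noise $(X^n,Z^n)$ has law $P_n$. Write $\mathrm P_{\rm j}(k,n)$ for the minimum error probability. Let $E_-(r)$ and $E_+(r)$ be the lower and upper limits of
$$-\frac1n\log\mathrm P_{\rm j}(\lfloor rn\rfloor,n).$$

A *rearrangement* $\Pi$ of length $L$ consists of a permutation $\Pi_z$ of $\mathcal X^L$ for each $z\in\mathcal Z^L$. It replaces each successive noise block $(x,z)$ by $(\Pi_zx,z)$. The result is a Markovian conditional additive channel over the module $\mathcal X^L$.

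When $L$ divides $n$, rearrangement preserves every conditional Rényi entropy of $X^n$ given $Z^n$, and every $S_{s,t}$. We define $E^\Pi_\pm(r)$ along these $n$, still normalized per original symbol.

### B. Finite-length bound

For $\rho\ge1$, define a matrix on $\mathcal X^2\times\mathcal Z$ by
$$\Gamma_\rho(x_1,x_2,z|x_1',x_2',z'):=\big[W_c(x_1,z|x_1',z')\,W_c(x_2,z|x_2',z')\big]^{1/(2\rho)} .$$

**Theorem 1 (Direct bound).** Let $\rho\ge1$. Let vectors $f_s,f_c$ with entries at least $1$ and numbers $\gamma_s,\gamma_c$ satisfy
$$\sum_mW_s(m|m')^{\frac1{1+\rho}}f_s(m)\le\gamma_sf_s(m'),\qquad
\sum_\sigma\Gamma_\rho(\sigma|\sigma')f_c(\sigma)\le\gamma_cf_c(\sigma')$$
for all $m',\sigma'$. Then, for the channel and every rearrangement whose length divides $n$,
$$\log\mathrm P_{\rm j}(k,n)\le-n\rho R+(1+\rho)\log(\gamma_s^k\max f_s)+\rho\log(\gamma_c^n\max f_c).$$
Moreover, $E_-^\Pi(r)\ge\underline E(r)$ for all $\Pi$ and $r>0$.

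*Proof.* The quantity $S_{1/(2\rho),2}(P_n)$ is the total $\Gamma_\rho$-weight of the $n$-step paths from the doubled initial state. By induction it is at most $\gamma_c^n\max f_c$. The source term is bounded likewise. Both claims now follow from (4) and Lemma 1. ∎

When $\Gamma_\rho$ is irreducible, Perron–Frobenius eigenvectors give $\chi_c(\rho)=\rho\log\gamma_c$. The cost of evaluating the bound does not depend on $k$ or $n$.

### C. Large deviation bounds

The next theorem shows that no direct exponent invariant under rearrangement can exceed $\underline E$.

**Theorem 2 (Worst rearrangement).** If $R\ne rh_s+h_c^{(2)}$, then
$$\inf_\Pi E_-^\Pi(r)=\inf_\Pi E_+^\Pi(r)=\underline E(r),$$
where $\Pi$ ranges over rearrangements of all lengths.

*Proof.* If $R>rh_s+h_c^{(2)}$, then $\underline E(r)=\infty$ by (1), and Theorem 1 suffices.

Otherwise take the point of Lemma 2, part 1. Let $L$ be a large length at which $(u,a,b)$ is realized, and put
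$$A=\lfloor La/R\rfloor-1,\qquad A'=\lfloor Lb/R\rfloor,\qquad T=\min\{\lfloor Lv/R\rfloor,\,2A+A'\}.$$
Then $0\le A\le T\le L$ and $T=Lv/R-O(1)$.

Let $V\subset\mathcal X^L$ consist of the words supported on the first $T$ coordinates. Choose coordinate subgroups $V_1,V_2\subset V$, each on $A$ coordinates, that together occupy $\min(T,2A)$ coordinates. The index of $V_1+V_2$ in $V$ divides $q^{A'}$.

Select $q^{A'}$ of the words $z$ realizing the triple. Assign to them representatives $c_z$ of the cosets of $V_1+V_2$ in $V$, using each coset equally often. Each selected $z$ has at least $e^{La}\ge2q^A$ associated words $x$. We can therefore choose $\Pi_z$ so that their images cover
$$V_1\cup(c_z+V_2).$$

As $z$ runs over the selected words and $x_i$ over $V_i$, the difference $c_z+x_2-x_1$ takes each value in $V$ exactly $q^{2A+A'-T}$ times. All the underlying original blocks end in $\omega$, so they can be concatenated freely. For $n=NL$ and every $c\in V^N$, it follows that
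$$\beta(c)\ge q^{N(2A+A'-T)}e^{-nu}=e^{-n(u+v-2a-b+O(1/L))}.$$

There are $e^{nra_s-O(1)}$ messages of probability at least $e^{-nru_s-O(1)}$. The index of $V^N$ is $e^{n(R-v+O(1/L))}$. Since $ra_s+v>R$, Lemma 4, part 1, applies for large $L$ and $n$. It gives
$$E_+^\Pi(r)\le F+O(1/L)<\underline E(r)+\varepsilon+O(1/L).$$
Theorem 1 gives the opposite inequality. ∎

**Theorem 3 (Best rearrangement with an index).** Assume $R<rh_s+h_c$. Every rearrangement satisfies $E_+^\Pi(r)\le\overline E(r)$.

For each $L$, there are a rearrangement of length $L$ and an index in $\{0,\dots,L\}$, determined by the noise block, with the following property. If the receiver learns the index of each block, both exponents converge to $\overline E(r)$ as $L\to\infty$.

*Proof.* Apply Lemma 4, part 2, to the point of Lemma 2, part 2. Up to constant factors,
$$N_M=e^{nra_s},\quad N_X=e^{na},\quad N_Z=e^{nb},\quad p=e^{-nru_s},\quad p'=e^{-nu}.$$
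This gives $E_+^\Pi(r)\le F<\overline E(r)+\varepsilon$. Since $ra_s+a>R$, the same bound holds with $I=(L+1)^{n/L}$ when $L$ is large.

For the construction, let $\bar P(x,z)$ be the maximum over initial states of the probability of an $L$-block. Let $V_j$ consist of the words supported on the first $j$ coordinates. For each $z$, rank the words $x$ by decreasing $\bar P(x,z)$, and let $\Pi_z$ map the first $q^j$ of them onto $V_j$ for every $j$. The index of a rearranged word $x$ is $j(x):=\min\{j:x\in V_j\}$.

Fix $\rho\ge1$. As in [16], the rank of a word $x$ with $\bar P(x,z)>0$ is at most $\sum_{x'}(\bar P(x',z)/\bar P(x,z))^{1/(1+\rho)}$. Hence
$$\sum_{x,z}\bar P(x,z)\,\mathrm{rank}(x|z)^\rho\le e^{\psi(\rho|\bar P)}.$$
Blocks of index at least $j$ have rank at least $q^{j-1}$. Given any past, their probability is thus at most $q^{(1-j)\rho}e^{\psi(\rho|\bar P)}$.

Now regard the indices as part of the state. If $j(x)=j(x+c)$, then $j(x)\ge j(c)$. For $c=(c_1,\dots,c_N)$, the Cauchy–Schwarz inequality therefore gives
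$$B(c)\le\Pr\{j(X_i)\ge j(c_i)\text{ for all }i\},$$
where $X_i$ is the $i$-th rearranged block. Consequently,
$$q^{-NL}\sum_cB(c)^{1/\rho}\le\big[(L+1)\,q^{1-L}e^{\psi(\rho|\bar P)/\rho}\big]^N .$$
There are finitely many initial states, so Lemma 1 gives $\psi(\rho|\bar P)/L\to\psi_c(\rho)$. By (3), the limiting lower exponent is at least $\rho R-r\psi_s(\rho)-\psi_c(\rho)$. For $\rho\le1$, ignore the indices and use (4). ∎

## V. Markovian Noise with Permuted Rows

### A. Formulation

Now $\mathcal Z$ is a singleton. Fix a non-uniform distribution $P$ on $\mathcal X$ with $p_*:=\min_xP(x)>0$. A *$P$-chain of order $L$* is a noise with
$$\Pr\{X_t=x\mid X_{t-L}^{t-1}=w\}=P(\pi_wx),$$
where $\pi_w$ is a permutation of $\mathcal X$ for each window $w\in\mathcal X^L$. The initial window is fixed arbitrarily. Grouping $L$ symbols gives a strongly non-hidden chain in the sense of [1], [2].

For every $n$, the probabilities of the noise words are a permutation of those of $P^{\otimes n}$. Both (4) and Lemma 4, part 2, depend only on these probabilities. Hence
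$$\underline E(r)\le E_-(r)\le E_+(r)\le\overline E(r)\qquad(r>0),\tag{6}$$
with $\psi_c=\psi(\cdot|P)$, $\chi_c=\chi(\cdot|P)$ and $h_c=R$.

The probability $\mathrm P_{\rm j}(k,n)$ is nondecreasing in $k$, since an encoder can simulate extra source symbols. So the limits $E_\pm(0):=\lim_{r\downarrow0}E_\pm(r)$ exist. Define
$$\Delta_{\min}:=\min_{Q:\,2H(Q)\ge R}[R-H(Q)+D(Q\|P)]=\sup_{\rho\ge1}[\rho R-\chi(\rho|P)].\tag{7}$$
The equality is Lagrange duality with multiplier $\rho-1$. Also define
$$\Delta_{\max}:=-\log\mu,\qquad
\mu:=\max_\lambda\min_{\pi_1,\pi_2,\pi_3}\sum_x\prod_{i=1}^3P(\pi_ix)^{\lambda_i}.\tag{8}$$
Here the $\pi_i$ are permutations, and $\lambda$ is a probability vector with entries at most $1/2$. Equal permutations show that $\mu\le1$. The choice $\lambda=(\frac12,\frac12,0)$ shows that $\mu\ge\sqrt{p_*}\sum_x\sqrt{P(x)}$, so $\mu^2>p_*$.

### B. Typical permutations

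**Theorem 4.** Every $P$-chain has $E_-(0)\ge\Delta_{\min}$ and $E_-(r)\ge E_{\rm rc}(r)$. Let the $\pi_w$ be independent and uniform, and fix $\varepsilon>0$. With probability tending to $1$ as $L\to\infty$, the following hold.

1. $E_+(0)\le\Delta_{\min}+\varepsilon$.
2. If $2H(P_{1/2})\ge R$, then $E_+(r)\le E_{\rm rc}(r)+\varepsilon$ for all $r>0$.

For a uniform source, part 2 determines the channel reliability function within $\varepsilon$ at every rate.

The proof shows that every pair of codewords is hard to distinguish. For windows $w,w'$ and $c\in\mathcal X^n$, put
$$\beta_n(w,w',c):=\sum_{x\in\mathcal X^n}\min\{\Pr(x|w),\Pr(x+c|w')\}.$$

**Lemma 5.** Fix $\varepsilon>0$. With probability tending to $1$ as $L\to\infty$, there is $C_L>0$ such that $\beta_n(w,w',c)\ge C_Le^{-n(\Delta_{\min}+3\varepsilon)}$ for all $n,w,w',c$.

*Proof. Step 1: a tree.* Attach two independent uniform permutations $\pi,\pi'$ to each node of the $q$-ary tree, independently over nodes. Put
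$$Y_j:=\sum_{x\in\mathcal X^j}\min\Big\{\prod_{t=1}^jP(\pi_{x^{t-1}}x_t),\ \prod_{t=1}^jP(\pi'_{x^{t-1}}x_t)\Big\}.$$
We claim that some $\delta>0$ satisfies
$$\Pr\{Y_j\ge\delta e^{-j(\Delta_{\min}+\varepsilon)}\}\ge\delta\quad\text{for all }j.\tag{9}$$
We use the embedding method for branching random walks [17].

Move the minimizer in (7) slightly toward the uniform distribution, and approximate it by a type $Q$ of large length $\ell$. If $T_Q$ is its type class, we then have
$$\bar m:=|T_Q|^2q^{-\ell}>1,\qquad \bar m\,e^{-\ell(H(Q)+D(Q\|P))}\ge e^{-\ell(\Delta_{\min}+\varepsilon)}.$$
Along a fixed path of length $\ell$, the two permuted words are independent and uniform. So the paths on which both words have type $Q$ in each successive $\ell$-block form a Galton–Watson process with mean $\bar m$ and bounded offspring.

Its $i$-th generation has second moment $O(\bar m^{2i})$. By the Paley–Zygmund inequality, it has at least $\bar m^i/2$ members with probability bounded away from zero. Each member contributes $e^{-i\ell(H(Q)+D(Q\|P))}$ to $Y_{i\ell}$. An incomplete block costs a factor of at least $p_*^\ell$. This proves (9).

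*Step 2: one interval.* Put $J=\lfloor L^{1/2}\rfloor$ and $h=\lfloor L^{1/4}\rfloor$. Fix $c\in\mathcal X^J$ and windows $w,w'$ that differ within their last $L-J$ symbols.

Each $\sigma\in\mathcal X^h$ gives two *stems*, $w\sigma$ and $w'(\sigma+c_1^h)$. Consider the tree of continuations of a stem. At depth $j<J-h$, the window consists of the last $L-j$ symbols of the stem, followed by the continuation.

We show that $\sigma_1,\dots,\sigma_{L^2}$ can be chosen so that all nodes of the resulting $2L^2$ trees have distinct windows. Distinct nodes of one tree at equal depth have different windows. So do nodes at equal depth in the two trees of one $\sigma_i$, by the assumption on $w,w'$.

Any other coincidence has the following form. The last $h$ symbols of one stem equal the $h$ symbols ending $d$ places before the end of a stem, with $0\le d<J$. Moreover, either $d\ge1$ or the two stems come from different indices $i$. For independent uniform $\sigma_i$, each such event has probability $q^{-h}$, because every symbol is prescribed by earlier or independent symbols. There are at most $4L^4J$ events. For large $L$, some choice avoids them all, and this choice does not depend on the $\pi_w$.

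The $L^2$ pairs of trees now give independent copies of $Y_{J-h}$. The first $h$ steps contribute a factor of at least $p_*^h$. By (9), for large $L$,
$$\beta_J(w,w',c)\ge e^{-J(\Delta_{\min}+2\varepsilon)}\tag{10}$$
except with probability at most $(1-\delta)^{L^2}$. There are at most $q^{2L+J}$ triples $(w,w',c)$. So, with probability tending to $1$, (10) holds for all the triples considered in this step.

*Step 3: concatenation.* Given arbitrary $w,w'$ and $c\in\mathcal X^n$, extend $c$ by $c_{1-L}^0=w'-w$. Cut time into intervals of length $J$. Since $\min(ab,a'b')\ge\min(a,a')\min(b,b')$, the lower bounds for the intervals multiply. For an interval starting at $t$, there are three cases.

- If $c_{t-L+J}^{t-1}\ne0$, then (10) applies.
- If $c_{t-L}^{t+J-1}=0$, the factor is $1$.
- Otherwise we use the factor $p_*^J$.

In the last case, a maximal zero run of length at least $L-J$ begins in $(t-L,t-L+J]$ or ends in $[t-1,t+J-1)$. Each such run accounts for at most two intervals, and there are at most $(n+L)/(L-J)$ runs. The loss in the exponent is $O(J/L)$, which is less than $\varepsilon$ for large $L$. An incomplete last interval affects only $C_L$. ∎

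*Proof of Theorem 4.* The lower bounds follow from (6) and (7). For the upper bounds, apply Lemma 5 with $\varepsilon/3$ and use the straight-line argument of [8].

Given the first $n_1$ outputs, sort the messages by posterior probability and pair consecutive ones. The smaller members of the pairs carry at least half of the mass outside the best message. By (2) and (5),
$$\mathrm P_{\rm j}(k,n)\ge\tfrac12\,\mathrm P_{\rm j}(k,n_1)\min_{w,w',c}\beta_{n-n_1}(w,w',c).$$
With $n_1=\lfloor\alpha n\rfloor$, (6) yields
$$E_+(r)\le\alpha\overline E(r/\alpha)+(1-\alpha)\Delta_{\min}+\varepsilon\qquad(r>0,\ 0<\alpha\le1).\tag{11}$$
Since $\overline E\le-\log p_*$, letting $\alpha\to0$ proves part 1.

The unconstrained minimizer in (7) is $P_{1/2}$. Under the hypothesis of part 2, we therefore have $\Delta_{\min}=R-\psi_c(1)$. Put
$$\alpha=\frac{r\psi_s'(1)}{R-\psi_c'(1)} .$$
This is positive, because the source has positive entropy and $\psi_c'(1)=H(P_{1/2})<R$.

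If $\alpha\ge1$, concavity in $\rho$ gives $\overline E(r)=E_{\rm rc}(r)$, and (6) suffices. If $\alpha<1$, the supremum defining $\overline E(r/\alpha)$ is attained at $\rho=1$. Then (11) gives
$$E_+(r)\le R-\psi_c(1)-r\psi_s(1)+\varepsilon\le E_{\rm rc}(r)+\varepsilon.\qquad∎$$

### C. Best permutations

**Theorem 5.** Over all $P$-chains of finite order,
$$\sup E_-(0)=\sup E_+(0)=\Delta_{\max}.$$

In our construction, the noise repeatedly transmits a few of its own past symbols by a feedback strategy. Lemma 6 supplies the strategy, using the regularization technique of online learning [18]. A time-homogeneous chain has no clock, so the restart times are read from the noise by Lemma 7.

**Lemma 6.** For $I\ge2$ and $\varepsilon>0$, there are $\kappa>0$ and a function $\Phi$ on $(0,\infty)^I$ with the following properties. First, $\Phi(\mathbf 1)\le e^\kappa$, and $\Phi(g)\ge\sqrt{g(i)g(j)}$ for $i\ne j$. Second, for each $g$ there are permutations $\pi_1,\dots,\pi_I$ such that
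$$\sum_x\Phi\big((g(i)P(\pi_ix))_i\big)\le e^\varepsilon\mu\,\Phi(g).$$

*Proof.* Let $\Lambda$ be the set of probability vectors on $I$ points with entries at most $1/2$. Put
$$\log\Phi(g):=\max_{\lambda\in\Lambda}\Big[\sum_i\lambda_i\log g(i)+\kappa(1-\|\lambda\|_2^2)\Big].$$
The first properties are immediate.

Let $\lambda^*$ be the maximizer. At any $\lambda\in\Lambda$, the objective is at least $\kappa\|\lambda-\lambda^*\|_2^2$ below its maximum. Completing the square gives
$$\log\Phi\big((g(i)e^{\xi_i})_i\big)\le\log\Phi(g)+\lambda^*\!\cdot\xi+\|\xi\|_2^2/(4\kappa).\tag{12}$$

Start with the indices as singleton groups, weighted by $\lambda^*$. While there are more than three groups, merge the two lightest. Every group keeps weight at most $1/2$. Giving each group one permutation, we obtain from (8) that $\sum_x\prod_iP(\pi_ix)^{\lambda_i^*}\le\mu$. Now use (12) with $\xi_i=\log P(\pi_ix)$ and $\kappa=I(\log p_*)^2/(4\varepsilon)$. ∎

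Fix $\ell\ge2$. For a two-sided sequence $s$ over $\mathcal X$, call a time $t$ *periodic* if $s_{t-3\ell}^{t-1}$ has a period smaller than $\ell$. The following is Krieger's marker lemma [19].

**Lemma 7.** There are an integer $D_0$ and a shift-invariant rule that decides from $s_{t-D_0}^{t+D_0-1}$ whether $t$ is *marked*. Marks are at least $\ell$ apart, and every non-periodic time is at distance less than $\ell$ from a mark.

*Proof.* Go through the finitely many words of length $3\ell$ with no period below $\ell$. For each word, mark every time preceded by that word, unless an earlier stage placed a mark at distance less than $\ell$. Two occurrences of the same word are at least $\ell$ apart. Each stage enlarges the range of dependence by at most $\ell$. ∎

At a periodic time with least period $\nu$, put $\hat s_t:=s_{t-\nu}$, and call $t$ a *break* if $s_t\ne\hat s_t$. Breaks are more than $\ell$ apart. Indeed, if a time in $(t,t+\ell]$ were periodic with period $\nu'$, then $s_t=s_{t-\nu'}=s_{t-\nu'-\nu}=s_{t-\nu}$, so $t$ would not be a break.

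*Proof of Theorem 5, direct part.*

*Construction.* Fix $d\ge1$ and $\varepsilon>0$. Apply Lemma 6 with the index set $\mathcal X^d$, fixing a choice of permutations for each $g$. Then take $\ell$ large, and apply Lemma 7 to
$$s_t:=x_t-x_{t-d}.$$

Call $t$ a *restart* if $t-D_0$ is marked. A non-periodic time $t$ is *active* if there is a restart in $(t-2\ell,t]$, and *idle* otherwise. All these properties are determined by the symbols before $t$.

At each restart $\tau$, set $g=\mathbf1$ and set the *label* to $i=x_{\tau-d}^{\tau-1}$. Draw $s_t$, and hence $x_t$, as follows.

- At an active time, take the permutations of Lemma 6 for the current $g$. Draw $s_t$ from $P(\pi_i\,\cdot)$, where $i$ is the label. Then replace every $g(j)$ by $g(j)P(\pi_js_t)$.
- At an idle time, draw $s_t$ from $P$.
- At a periodic time, use a permutation of $P$ that depends only on $\hat s_t$ and gives $\hat s_t$ probability $p_*$.

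This rule is time-homogeneous and uses only the last $L=2D_0+5\ell+d$ symbols. So it defines a $P$-chain.

*Two noise paths.* Let $c\ne0$ be a $d$-periodic sequence, and compare the paths $x$ and $x+c$, including their initial windows. They have the same sequence $s$, and therefore the same restarts and the same $g$. Their labels $i,i'$ always differ.

Let $b$ be the geometric mean of their probabilities from time $1$ up to the current time. Put
$$G:=\frac{b\,\Phi(g)}{\sqrt{g(i)g(i')}}\ \ge\ b .$$
If no restart lies in $(1-2\ell,1]$, we start with $g=\mathbf1$ and any two distinct labels. In all cases the initial $G$ is at most a constant $C$.

The quantity $G$ evolves as follows.

- At an active time, summing over $s_t$ multiplies $G$ by at most $e^\varepsilon\mu$.
- At an idle time, summing over $s_t$ multiplies it by $1$.
- At a periodic time, the symbol $\hat s_t$ contributes the factor $p_*$, and all other symbols together contribute at most $1$.
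- A restart multiplies $G$ by at most $e^\kappa$.

Among times $1,\dots,n$, let $n_a,n_p,n_b,n_r$ count the active times, the periodic non-breaks, the breaks and the restarts. With $\eta:=1-p_*/\mu^2>0$, induction on $n$ gives
$$\sum_{s_1^n}G\,(e^\varepsilon\mu)^{-n_a}\mu^{-2n_p}\eta^{n_b}e^{-\kappa n_r}\le C.\tag{13}$$

If $t$ is idle, no mark lies at distance less than $\ell$ from $t-D_0-\ell$. By Lemma 7, that time is periodic. So there are at most $n_p+n_b+D_0+\ell$ idle times, and
$$n_a+2n_p\ge n-2n_b-D_0-\ell .$$
Also $n_b,n_r\le n/\ell+1$. Take $\ell\ge(\kappa-\log\eta-2\log\mu)/\varepsilon$. Then (13) gives
$$\sum_{s_1^n}b\le C'e^{-n(\Delta_{\max}-2\varepsilon)},\tag{14}$$
where $C'$ does not depend on $n$, $c$ or the initial window.

*The code.* Let $V_0$ be the group of $d$-periodic words of a large length $n_0$. Apply (3) to $V=V_0^N$, padded with zeros if necessary.

Each step contributes a factor at most $1$ to $B(c)$, by the Cauchy–Schwarz inequality. In a nonzero block of $c$, (14) applies after the first $L$ steps. For large $n_0$, such a block therefore contributes at most $b_0:=e^{-n_0(\Delta_{\max}-3\varepsilon)}$, whatever the past. Thus
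$$E_-(r)\ge-\frac\rho{n_0}\log\big[q^{-d}+(1-q^{-d})b_0^{1/\rho}\big]-r\psi_s(\rho).$$
Let $r\to0$ and then $\rho\to\infty$. We obtain $E_-(0)\ge(1-q^{-d})(\Delta_{\max}-3\varepsilon)$, where $d$ and $\varepsilon$ are arbitrary.

*Converse part.* We use the zero-rate theorem of [8, Part II]. For a positive memoryless channel $W$, the optimal error exponent with a fixed number of equiprobable messages converges, as that number grows, to
$$E_\infty=\max_Q\sum_{x,x'}Q(x)Q(x')\Big(-\log\sum_y\sqrt{W(y|x)W(y|x')}\Big).$$

Given a $P$-chain of order $L$, reset its window to a fixed word every $L'$ steps. This gives a positive memoryless channel on $\mathcal X^{L'}$. It changes the probability of a noise word by a factor between $p_*^L$ and $p_*^{-L}$ per block. Every possible source word has probability $e^{-O(k)}$, and the number of such words is unbounded. Therefore
$$E_+(0)\le(E_\infty-L\log p_*)/L'.\tag{15}$$

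Draw three codewords of $N$ blocks independently from the optimal $Q$. By the law of large numbers, some choice has output laws $W_1,W_2,W_3$ with
$$\sum_y\sqrt{W_i(y)W_j(y)}\le e^{-N(E_\infty-o(1))}\qquad(i\ne j).$$
Let $\lambda$ attain the maximum in (8). Given any past output, the three laws of the next symbol are permutations of $P$. Hence
$$\mu^{NL'}\le\sum_y\prod_iW_i(y)^{\lambda_i}\le\sum_{i<j}\sum_y\sqrt{W_i(y)W_j(y)} .$$
The second inequality holds because $\lambda$ is a convex combination of the permutations of $(\frac12,\frac12,0)$. Thus $E_\infty\le L'\Delta_{\max}$. Letting $L'\to\infty$ in (15) completes the proof. ∎

## VI. Numerical Example

Let $P=(\bar p,p)$ with $\bar p=1-p$ and $0<p<1/2$. The $P$-chains are exactly the processes
$$X_t=N_t\oplus f(X_{t-L},\dots,X_{t-1}),$$
where $f$ is a Boolean function and the $N_t$ are independent Bernoulli$(p)$ variables. The choice $f=0$ gives the binary symmetric channel (BSC).

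The sum in (8) equals $p^t\bar p^{1-t}+p^{1-t}\bar p^t$, where $t$ is a subset sum of the $\lambda_i$. The minimum is at $t=\max_i\lambda_i\in[1/3,1/2]$, and the maximizing $\lambda$ is uniform. Hence
$$\Delta_{\max}=-\log\big(p^{1/3}\bar p^{2/3}+p^{2/3}\bar p^{1/3}\big).$$
This is Berlekamp's zero-rate exponent for the BSC with noiseless feedback [14].

The condition in Theorem 4, part 2, says that $\sqrt p/(\sqrt p+\sqrt{\bar p})$ has binary entropy at least half a bit. It holds for $p\ge0.0151$.

**Table II. Zero-rate exponents in nats**

| $p$ | $E_{\rm rc}$ | $\Delta_{\min}$ | BSC | $\Delta_{\max}$ | $\overline E$ |
|---|---|---|---|---|---|
| 0.1 | 0.223 | 0.223 | 0.255 | 0.445 | 0.511 |
| 0.01 | 0.512 | 0.516 | 0.807 | 1.346 | 1.614 |
| 0.001 | 0.632 | 0.761 | 1.381 | 2.208 | 2.761 |

The BSC column is $-\frac14\log(4p\bar p)$. The columns $E_{\rm rc}$ and $\overline E$ are the zero-rate limits of the bounds of [1]. At $p=0.1$, the true exponent varies by a factor of about two among chains whose Rényi entropies agree at every order and every block length.

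Two quantities remain undetermined: the supremum over $P$-chains at positive rates below the critical rate, and the supremum over rearrangements when no index is revealed.

## References

[1] R. Yaguchi and M. Hayashi, "Finite-length bounds for joint source-channel coding with Markovian source and additive channel noise to achieve large and moderate deviation bounds," arXiv:1701.03305.

[2] M. Hayashi and S. Watanabe, "Finite-length analyses for source and channel coding on Markov chains," arXiv:1309.7528.

[3] Y. Zhong, F. Alajaji, and L. L. Campbell, "Joint source-channel coding error exponent for discrete communication systems with Markovian memory," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[4] V. Y. F. Tan, S. Watanabe, and M. Hayashi, "Moderate deviations for joint source-channel coding of systems with Markovian memory," *Proc. IEEE ISIT*, 2014.

[5] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

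[6] I. Csiszár, "Joint source-channel error exponent," *Probl. Control Inf. Theory*, vol. 9, 1980.

[7] I. Csiszár, "On the error exponent of source-channel transmission with a distortion threshold," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[8] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels, I, II," *Inf. Control*, vol. 10, 1967.

[9] M. Dalai and Y. Polyanskiy, "Bounds on the reliability of typewriter channels," arXiv:1702.07703.

[10] A. Moeini and A. Guillén i Fàbregas, "Class-based expurgation attains Csiszár's expurgated source-channel exponent," arXiv:2507.03481.

[11] A. Saberi, F. Farokhi, and G. N. Nair, "An explicit formula for the zero-error feedback capacity of a class of finite-state additive noise channels," arXiv:2006.00892.

[12] A. Guillén i Fàbregas, I. Land, and A. Martinez, "Extremes of error exponents," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

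[13] M. Alsan, "Extremality for Gallager's reliability function $E_0$," arXiv:1312.4468.

[14] E. R. Berlekamp, *Block Coding with Noiseless Feedback*, Ph.D. thesis, MIT, 1964.

[15] Y. Zong, "Fixed-length feedback reliability of finite discrete memoryless channels," arXiv:2612.28071.

[16] E. Arıkan, "An inequality on guessing and its application to sequential decoding," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[17] J. D. Biggins, "Chernoff's theorem in the branching random walk," *J. Appl. Probab.*, vol. 14, 1977.

[18] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[19] W. Krieger, "On the subsystems of topological Markov chains," *Ergodic Theory Dynam. Systems*, vol. 2, 1982.
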